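\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\real}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Guaranteed Bounds for the Output Distribution\\ of Neural Networks in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct guaranteed upper and lower bounds for the cumulative distribution function (cdf) of the output of a neural network (NN) with many random inputs. \citet{Kofnov} proved that convergent bounds exist, but their theorem has no rate, and the cost of their construction grows exponentially with the input dimension. For independent inputs with arbitrary marginals on a hyperrectangle, we give an explicit list of points on which the empirical cdf of the NN, moved by $\eps R$ horizontally and by $\delta$ vertically, encloses the true cdf. The scale $R$ is obtained from the weights, either as a product of norms or by semidefinite programming. For a NN with $n$ inputs, $m$ neurons and a fixed number of outputs, the list has $\exp(\eps^{-8}\operatorname{polylog}(nm/\eps\delta))$ points. At fixed $\eps$, the method is therefore deterministic and quasi-polynomial in the dimension, the width, the depth and $1/\delta$. It allows all Lipschitz activations, convolutions, max-pooling, softmax and skip connections, and it yields a quantitative form of the universal distribution approximation theorem.
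\end{abstract}

\section{Introduction}

Trained NNs are applied to measurements, and measurements are noisy. The prediction of such a network is a random variable
\[
Y=f(X),
\]
where $f$ is the fixed network and $X$ is its input. Questions about safety, such as how often a score crosses a threshold, are questions about the cdf of $Y$. Monte Carlo simulation answers them with high confidence. A verification procedure has to return bounds that are never wrong.

\citet{Kofnov} obtain such bounds by enclosing the network between two ReLU networks and integrating over the polytopes on which these are affine. Their \emph{universal distribution approximation theorem} (UDAT) shows that the bounds can be made to converge. It does not say at what cost. The number of polytopes can be exponential in the input dimension even with one hidden layer, and the reported experiments have at most three random inputs. Other methods that subdivide the input domain meet the same obstacle.

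We avoid subdivision. We show that the output distribution of a network is nearly determined by the joint laws of polylogarithmically many inputs at a time. The input distribution can then be replaced by a much smaller discrete one. The Lipschitz property alone does not imply this (Example~\ref{ex:lip}). What we use is that the Lipschitz bound of a network has a short proof, consisting of a few inequalities per neuron.

\section{Statement of the Problem}

Let $K\subset\real^n$ be a compact hyperrectangle with side lengths $\ell_1,\dots,\ell_n>0$. A \emph{feedforward NN} $f:K\to\real^r$ with $L$ layers is defined by
\begin{equation}\label{eq:nn}
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma_l(z_l),\qquad f(x)=h_L .
\end{equation}
Its number of neurons $m$ is the total number of rows of $W_1,\dots,W_L$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random vector $X$ in $K$, let $F(y)=\pr(f(X)\le y)$. Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise.

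\begin{definition}[Resolution]
Functions $\underline F,\overline F$ are \emph{bounds of resolution} $(t,\delta)$ for $F$ if, for all $y$,
\[
F(y-2t)-2\delta\ \le\ \underline F(y)\ \le\ F(y)\ \le\ \overline F(y)\ \le\ F(y+2t)+2\delta .
\]
\end{definition}

For $r=1$, the gap between such bounds is at most $\pr(|Y-y|\le 2t)+4\delta$. As $t,\delta\to0$ they converge to $F$ at its continuity points, and uniformly if $F$ is continuous. The UDAT asserts that bounds with these two convergence properties can be built from ReLU networks whenever $Y$ is a continuous real function of a vector with a continuous density on $K$. Our problem is to reach a prescribed resolution deterministically when $n$, $m$ and $L$ are all large.

\paragraph{Our contributions:}
\begin{enumerate}
\item We prove that polylogarithmic independence of the inputs determines the output distribution of every function with a short Lipschitz certificate (Theorem~\ref{thm:kwise}). NNs of any depth and width have certificates of linear size (Proposition~\ref{prop:cert}).
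\item For independent inputs we obtain bounds of resolution $(\eps R,\delta)$ from a number of evaluations that is quasi-polynomial in $n$, $m$ and $1/\delta$ (Theorem~\ref{thm:main}). The marginals need not have densities, the activations need not be monotone or smooth, and the output may be a vector.
\item We prove a quantitative UDAT for arbitrary bounded densities, which implies the original one (Theorem~\ref{thm:udat}).
\end{enumerate}

\section{Our Approximation Approach}

\subsection{Lipschitz certificates for neural networks}

\begin{definition}[Rank of a kernel]
A function $c(x,x')$ has \emph{rank at most} $d$ if $c(x,x')=\sum_{j=1}^d a_j(x)b_j(x')$ for some bounded Borel functions $a_j,b_j$.
\end{definition}

\begin{definition}[Certificate]
Let $S\ge1$ and $d\ge r+2$. An \emph{$(S,d)$-certificate} for a Borel function $f:K\to\real^r$ consists of a matrix $A$ and nonnegative kernels $c_1,\dots,c_S$ of rank at most $d$ such that
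\begin{equation}\label{eq:cert}
|A(x-x')|^2-|f(x)-f(x')|^2=\sum_{s=1}^S c_s(x,x')\qquad (x,x'\in K).
\end{equation}
Its \emph{radius} is $R=\|A\operatorname{diag}(\ell_1,\dots,\ell_n)\|_F$.
\end{definition}

\begin{proposition}\label{prop:cert}
\begin{enumerate}
\item[(a)] Suppose that each $\sigma_l$ in \eqref{eq:nn} splits the coordinates into disjoint groups, and applies to each group a maximum, a softmax, or a real function of one or two variables that is $1$-Lipschitz on the values attained. Then $f$ has a $(3m,\max\{5,r+2\})$-certificate with
\[
A=\|W_L\|\cdots\|W_2\|\,W_1 .
\]
\item[(b)] Let $h:K\to\real^m$ be continuous and satisfy $h_i=\sigma_i(z_i)$, where $z=Bx+Wh+b$, and let $f=B'x+W'h+b'$. Suppose that the difference quotients of $\sigma_i$ on $z_i(K)$ lie in $[s_i^-,s_i^+]$. Let $A$ and $\gamma_1,\dots,\gamma_m\ge0$ be such that
\begin{equation}\label{eq:sdp}
|Au|^2-|B'u+W'v|^2-\sum_{i=1}^m\gamma_i\,(v_i-s_i^-w_i)(s_i^+w_i-v_i)\ge0,\qquad w=Bu+Wv,
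\end{equation}
for all $u\in\real^n$, $v\in\real^m$. Then $f$ has an $(n+2m,\max\{4,r+2\})$-certificate with matrix $A$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:cert}. Other Lipschitz constants can be absorbed into the weights. Hence part (a) covers convolutional networks, all continuous piecewise $C^2$ activations, and products of two bounded values. Part (b) allows arbitrary wiring, including residual, recurrent and equilibrium networks. When $A$ is a multiple of the identity, \eqref{eq:sdp} is the LipSDP condition of \citet{LipSDP} with one multiplier per neuron. Minimizing $R^2$ subject to \eqref{eq:sdp} is a semidefinite program in $A^TA$ and $\gamma$.

\begin{example}
Let $K=[0,1]^n$. Part (a) gives $R=\|W_1\|_F\prod_{l\ge2}\|W_l\|$. This is at most $\prod_l\|W_l\|_F$, and at most $\operatorname{diam}(K)\prod_l\|W_l\|$. If $f(x)=\sum_ia_i\sigma(w_i^Tx+b_i)$ with $\sigma$ $1$-Lipschitz, rescaling neuron $i$ by $(|a_i|/|w_i|)^{1/2}$ gives $R=\sum_i|a_i||w_i|$. For a linear function $w^Tx$ of uniform inputs, $R=|w|$ is $\sqrt{12}$ times the standard deviation of the output, in every dimension.
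\end{example}

\subsection{Algorithm for upper and lower bounds of the cdf}

A random vector is \emph{$k$-wise independent} if every set of at most $k$ of its coordinates is independent. For $\eps,\delta\in(0,\frac12]$ put
\begin{equation}\label{eq:k}
\lambda=\log\frac{nSd}{\eps\delta},\qquad k(\eps,\delta)=\big\lceil C_0\,d^{7}\eps^{-8}\lambda^{25}\big\rceil ,
\end{equation}
where $C_0$ is an absolute constant, determined by the explicit choices in Appendix~\ref{app:kwise}.

\begin{theorem}[Bounded independence determines the output distribution]\label{thm:kwise}
Let $f:K\to\real^r$ have an $(S,d)$-certificate of radius $R$. Let $X$ be a random vector in $K$ with independent coordinates, and let $V$ be $k(\eps,\delta)$-wise independent with the same marginals. Then $f(X)$ and $f(V)$ can be coupled so that
\[
\pr\big(|f(X)-f(V)|>\eps R\big)\le\delta .
\]
\end{theorem}

The proof occupies Appendix~\ref{app:B}. Its plan is as follows. If $X$ could be coupled closely to $V$, the Lipschitz bound would finish the argument. In general it cannot, because the support of $V$ may be sparse. We construct a \emph{signed} coupling, by adding a little noise and discarding all terms of high degree. Under it, the moments of $|A(X-V)|$ are small. We then show that it is almost positive on every nonnegative kernel that depends on few statistics of the input. The $p$th power of \eqref{eq:cert} expands into kernels of this kind. So the Lipschitz bound survives, although the coupling is not a probability measure.

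Algorithm~\ref{alg} combines Theorem~\ref{thm:kwise} with the $k$-wise independent variables of \citet{Joffe}.

\begin{algorithm}[ht]
\caption{Upper and lower bounds of the output cdf}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the network $f$, the numbers $S,d,R,\eps,\delta$, and the marginals of $X$.
\STATE Let $q$ be the least prime with $q\ge 8n/(\eps\delta)$. Let $k=\min\{n,k(\eps/2,\delta/2)\}$ and $N=q^k$.
\STATE For $1\le i\le n$ and $0\le u<q$, choose $\xi_{i,u}$ in the $i$th side of $K$, within $\ell_i/q$ of the $(u+\frac12)/q$-quantile of $X_i$.
\STATE List the polynomials $\pi_1,\dots,\pi_N$ of degree less than $k$ over $\mathbb Z/q\mathbb Z$. Put $x^{(j)}=(\xi_{1,\pi_j(1)},\dots,\xi_{n,\pi_j(n)})$.
\STATE Evaluate $f$ at these points, and let $\widehat F(y)=N^{-1}\#\{j:f(x^{(j)})\le y\}$.
\STATE \textbf{Output:} $\underline F(y)=\widehat F(y-\eps R)-\delta$ and $\overline F(y)=\widehat F(y+\eps R)+\delta$.
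\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guaranteed bounds in quasi-polynomial time]\label{thm:main}
Let $X$ be a random vector in $K$ with independent coordinates, and let $\eps,\delta\in(0,\frac12]$. The number of points in Algorithm~\ref{alg} satisfies
\[
N\le\min\Big\{\exp\big(Cd^7\eps^{-8}\lambda^{26}\big),\ \big(16n/(\eps\delta)\big)^n\Big\}
\]
for an absolute constant $C$. Let $I$ be uniform on $\{1,\dots,N\}$. For every $f$ with an $(S,d)$-certificate of radius $R$, there is a coupling with
\begin{equation}\label{eq:coupling}
\pr\big(|f(X)-f(x^{(I)})|>\eps R\big)\le\delta ,
\end{equation}
and $\underline F,\overline F$ are bounds of resolution $(\eps R,\delta)$ for the cdf of $f(X)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. One list of points serves all networks with the given $S$ and $d$. Each point costs $O(nk)$ operations modulo $q$ and one forward pass. A rounding error in the forward pass is simply added to the shift $\eps R$. The running time stays quasi-polynomial in $nm$ when $r$ and $1/\eps$ are polylogarithmic and $1/\delta$ is quasi-polynomial. In particular, small tail probabilities can be certified.

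\begin{remark}[Gaussian and mixture inputs]
Let the activations be globally $1$-Lipschitz, and let $X=x_0+\Sigma^{1/2}Z$ with $Z$ standard normal. Absorb the affine map into the first layer, and clip each $Z_i$ to $[-T,T]$ with $T=\sqrt{2\log(2n/\delta)}$. Clipping changes $Z$ with probability at most $\delta$, and the radius becomes $2T\|A\Sigma^{1/2}\|_F$. Theorem~\ref{thm:main}, with $\eps/(2T)$ in place of $\eps$, then gives resolution $(\eps\|A\Sigma^{1/2}\|_F,2\delta)$. Only the power of $\lambda$ changes in the quasi-polynomial bound on $N$. For a finite mixture, one averages the bounds of the components.
\end{remark}

\subsection{Application to arbitrary functions and densities}

As in \citet{Kofnov}, a general function and a general density are handled by approximating both with networks. We take densities with respect to the uniform probability measure on $K$.

\begin{theorem}[Quantitative universal distribution approximation]\label{thm:udat}
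Let $X$ have density $\phi\le M$ on $K$, let $\mathcal W:K\to\real$ be Borel, and let $F$ be the cdf of $\mathcal W(X)$. Let $f=(f_1,f_2)$ have an $(S,d)$-certificate of radius $R$, and suppose that $|\mathcal W-f_1|\le\omega$ and $|\phi-f_2|\le\omega$ on $K$. Take the points of Algorithm~\ref{alg} for the uniform distribution, and put
\[
\widehat F(y)=\frac1N\sum_{j=1}^N\min\{M,\max\{0,f_2(x^{(j)})\}\}\,\one\{f_1(x^{(j)})\le y\},\qquad t=\omega+\eps R,\qquad \delta'=t+M\delta .
\]
Then $\widehat F(y-t)-\delta'$ and $\widehat F(y+t)+\delta'$ are bounds of resolution $(t,\delta')$ for $F$.
\end{theorem}

The proof is in Appendix~\ref{app:udat}. If $\mathcal W$ and $\phi$ are continuous, ReLU networks make $\omega$ arbitrarily small \citep{Leshno}. Choosing $\eps$ and $\delta$ afterwards sends $t$ and $\delta'$ to zero, which recovers the UDAT.

\section{Limits of the Approach}

Our results concern asymptotic complexity. The constants are too large for computation, and we report no experiments. The radius $R$ can be much larger than the spread of the output, and in Theorem~\ref{thm:udat} it can be exponential in $n$ for a strongly concentrated density. Two examples show that other features of the theorems are unavoidable.

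\begin{example}[A Lipschitz bound is not enough]\label{ex:lip}
This is the classical obstruction in numerical integration \citep{Sukharev}. Let $X$ be uniform on $[0,1]^n$, take any $N$ points, and put $f(x)=\min_j|x-x^{(j)}|$. The left side of \eqref{eq:cert} is nonnegative for $A$ the identity, so that $R=\sqrt n$. The function vanishes at all the points. Comparing volumes gives
\[
\pr(f(X)\le R/10)\le N\big(\sqrt{2\pi e}/10\big)^n\le N2^{-n}.
\]
Without a bound on the size of the certificate, \eqref{eq:coupling} with $\eps=1/10$ thus requires $N\ge2^{n-1}$.
\end{example}

\begin{example}[The independence must be polynomial in $1/\eps$]\label{ex:eps}
Let $n=k+1$, let $X$ be uniform on $\{0,1\}^n$, and let $V$ be uniform on the vectors with even sum. Then $V$ is $k$-wise independent. The single neuron $f(x)=\operatorname{dist}(\sum_ix_i,2\mathbb Z)$ has $R=\sqrt n$. We have $f(V)=0$, whereas $f(X)=1$ with probability $\frac12$. For $\delta<\frac12$, the conclusion of Theorem~\ref{thm:kwise} therefore forces $k+1\ge\eps^{-2}$.
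\end{example}

\section{Related Work}

Several methods certify probabilities for NNs. PROVEN \citep{Weng} is fast, but it rests on one linear relaxation of the network, whose error it does not reduce. The branch and bound methods of \citet{Boetius} and \citet{WangT} refine their bounds by splitting inputs or preactivations, with exponentially many branches in the worst case. \citet{Krapf} propagate densities through the affine pieces of the network. In numerical integration, \citet{Longo} obtain dimension-independent quasi-Monte Carlo rates for holomorphic activations under summability conditions on the weights, and \citet{Feischl} prove conditional hardness results for the quadrature of ReLU networks.

Theorem~\ref{thm:kwise} belongs to the theory of pseudorandomness. Bounded independence fools halfspaces \citep{DGJSV} and Gaussian polynomial threshold functions, for which nearly optimal bounds are now known \citep{PTF}. The results for general functions of halfspaces \citep{GOWZ} and for concepts of low intrinsic dimension \citep{KSV} depend polynomially on the number of halfspaces or on that dimension. For a NN this is the width or the rank of the first layer. \citet{OST} give a generator for polytopes whose seed length is polylogarithmic in the number of facets, and \citet{Qin} treat thresholds of halfspaces. Both classes have one hidden layer.

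Our proof borrows several ideas. Conditioning on the most influential coordinates is standard for halfspaces \citep{DGJSV}. The relation between short linear proofs and nonnegative factorizations goes back to \citet{Yannakakis}. Testing factorizations against a signed functional, with square roots replaced by low-degree polynomials, is the approach of \citet{LRS} to lower bounds for extended formulations. A recent preprint on those lower bounds combines bounded independence with the noise operator \citep{XC}. Lemma~\ref{lem:square} is a tool of this kind, and we claim no priority for it. Its comparison of derivatives with the value of a function is in the spirit of \citet{KM}, and its last step adapts the holomorphic semigroup argument of \citet{MN}. The quadratic constraints in Proposition~\ref{prop:cert}(b) are those of \citet{LipSDP}.

The closest work is \citet{Kofnov}. For ReLU networks with piecewise polynomial densities their method is exact, and it remains the practical choice in low dimension. Our contribution is to turn a Lipschitz certificate into a cubature rule for the whole output distribution. We know of no earlier deterministic method that reaches resolution $(\eps R,\delta)$ for these networks in time subexponential in $n$, even for small constant $\eps$ and $\delta$.

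\section{Conclusion}

For independent inputs and a fixed horizontal resolution relative to $R$, guaranteed bounds for the output cdf of a NN can be computed in quasi-polynomial time, whatever the dimension, width and depth. The exponent of $1/\eps$ in the required independence lies between $2$ and $8$, and we have not determined it. We also leave open whether an algorithm that inspects the weights can run in polynomial time.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.35578(2026)]{XC} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.
\bibitem[arXiv:2612.47788(2027)]{PTF} Near-optimal independence for fooling Gaussian PTFs. Preprint, arXiv:2612.47788.
\bibitem[Boetius et~al.(2024)]{Boetius} Boetius, D., Leue, S., and Sutter, T. Solving probabilistic verification problems of neural networks using branch and bound. arXiv:2405.17556.
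\bibitem[Diakonikolas et~al.(2010)]{DGJSV} Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. Bounded independence fools halfspaces. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem[Fazlyab et~al.(2019)]{LipSDP} Fazlyab, M., Robey, A., Hassani, H., Morari, M., and Pappas, G. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In \emph{NeurIPS}, 2019.
\bibitem[Feischl et~al.(2025)]{Feischl} Feischl, M., Gr\"a{\ss}le, B., and Zehetgruber, F. Computational math with neural networks is hard. arXiv:2505.17751.
\bibitem[Gopalan et~al.(2010)]{GOWZ} Gopalan, P., O'Donnell, R., Wu, Y., and Zuckerman, D. Fooling functions of halfspaces under product distributions. In \emph{CCC}, 2010.
\bibitem[Joffe(1974)]{Joffe} Joffe, A. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.}, 2, 1974.
\bibitem[Kelley \& Meka(2021)]{KM} Kelley, Z. and Meka, R. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
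\bibitem[Klivans et~al.(2026)]{KSV} Klivans, A., Stavropoulos, K., and Vasilyan, A. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
\bibitem[Kofnov et~al.(2025)]{Kofnov} Kofnov, A., Kapla, D., Bartocci, E., and Bura, E. Exact upper and lower bounds for the output distribution of neural networks with random inputs. In \emph{ICML}, 2025. arXiv:2502.11672.
\bibitem[Krapf et~al.(2024)]{Krapf} Krapf, T., Hagn, M., Miethaner, P., Schiller, A., Luttner, L., and Heinrich, B. Piecewise linear transformation -- propagating aleatoric uncertainty in neural networks. In \emph{AAAI}, 2024.
\bibitem[Lee et~al.(2015)]{LRS} Lee, J., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.
\bibitem[Leshno et~al.(1993)]{Leshno} Leshno, M., Lin, V., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
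\bibitem[Longo et~al.(2020)]{Longo} Longo, M., Mishra, S., Rusch, T.~K., and Schwab, C. Higher-order quasi-Monte Carlo training of deep neural networks. arXiv:2009.02713.
\bibitem[Mendel \& Naor(2014)]{MN} Mendel, M. and Naor, A. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119, 2014.
\bibitem[Nelson(1973)]{Nelson} Nelson, E. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem[O'Donnell et~al.(2019)]{OST} O'Donnell, R., Servedio, R., and Tan, L.-Y. Fooling polytopes. In \emph{STOC}, 2019.
\bibitem[Qin et~al.(2026)]{Qin} Qin, M., Yao, P., Zhao, M., and Zhou, H. Fooling thresholds of halfspaces. arXiv:2609.21329.
\bibitem[Stein(1970)]{Stein} Stein, E.~M. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem[Strassen(1965)]{Strassen} Strassen, V. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
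\bibitem[Sukharev(1979)]{Sukharev} Sukharev, A.~G. Optimal numerical integration formulas for some classes of functions of several variables. \emph{Soviet Math. Dokl.}, 20, 1979.
\bibitem[Wang \& Tsiotras(2025)]{WangT} Wang, F. and Tsiotras, P. BaB-prob: Branch and bound with preactivation splitting for probabilistic verification of neural networks. arXiv:2509.25647.
\bibitem[Weng et~al.(2019)]{Weng} Weng, L., Chen, P.-Y., Nguyen, L., Squillante, M., Boopathy, A., Oseledets, I., and Daniel, L. PROVEN: Verifying robustness of neural networks with a probabilistic approach. In \emph{ICML}, 2019.
\bibitem[Yannakakis(1991)]{Yannakakis} Yannakakis, M. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\end{thebibliography}

\appendix

\section{Proof of Theorems}

\subsection{Theorem \ref{thm:main}}\label{app:main}

By Bertrand's postulate, $q\le16n/(\eps\delta)$. Together with \eqref{eq:k}, this gives the bound on $N$. If $R=0$ then $f$ is constant and \eqref{eq:coupling} is trivial, so let $R>0$.

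Write $X_i$ as its quantile function evaluated at $U_i$, where the $U_i$ are independent and uniform on $(0,1)$, and let $X_i^\circ=\xi_{i,\lfloor qU_i\rfloor}$. The oscillations of the quantile function over the $q$ intervals $(u/q,(u+1)/q)$ sum to at most $\ell_i$. Hence $\E|X_i-X_i^\circ|\le2\ell_i/q$. By \eqref{eq:cert} and the Cauchy--Schwarz inequality,
\[
\E|f(X)-f(X^\circ)|\le\frac2q\sum_i\ell_i|Ae_i|\le\frac{2\sqrt nR}{q}\le\frac{\eps\delta R}4 .
\]
So $|f(X)-f(X^\circ)|>\eps R/2$ with probability at most $\delta/2$.

By Lagrange interpolation, the values $\pi_I(1),\dots,\pi_I(n)$ are uniform and $k$-wise independent. If $k=n$ they are independent. In either case $x^{(I)}$ is $k(\eps/2,\delta/2)$-wise independent, with the marginals of $X^\circ$. Theorem~\ref{thm:kwise} couples $f(X^\circ)$ and $f(x^{(I)})$ with errors $\eps R/2$ and $\delta/2$. Gluing the two couplings gives \eqref{eq:coupling}. It follows that, for all $y$,
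\begin{equation}\label{eq:two}
F(y)\le\widehat F(y+\eps R)+\delta,\qquad \widehat F(y)\le F(y+\eps R)+\delta .
\end{equation}
The first inequality, at $y$ and at $y-2\eps R$, gives $F(y)\le\overline F(y)$ and $F(y-2\eps R)-2\delta\le\underline F(y)$. The second, at $y-\eps R$ and at $y+\eps R$, gives $\underline F(y)\le F(y)$ and $\overline F(y)\le F(y+2\eps R)+2\delta$. \qed

\subsection{Theorem \ref{thm:udat}}\label{app:udat}

Let $U$ be uniform on $K$. Extend the coupling \eqref{eq:coupling} of $f(U)$ and $f(x^{(I)})$ to a coupling of $U$ and $I$. Let $Y'=f_1(x^{(I)})$, and let $\phi'$ be $f_2(x^{(I)})$ clipped to $[0,M]$. Outside an event $\mathcal E$ of probability at most $\delta$, we have $|\mathcal W(U)-Y'|\le t$ and $|\phi(U)-\phi'|\le t$. Therefore
\[
\phi(U)\one\{\mathcal W(U)\le y\}\le\phi'\one\{Y'\le y+t\}+t+M\one_{\mathcal E},
\]
and the same holds with the pairs $(\mathcal W(U),\phi(U))$ and $(Y',\phi')$ exchanged. Taking expectations gives \eqref{eq:two} with $(t,\delta')$ in place of $(\eps R,\delta)$. We conclude as above. \qed

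\section{Bounded Independence and the Output Distribution}\label{app:B}

\subsection{Preliminary results}

Let $\mu$ be the standard Gaussian measure on $\real^n$, and let $\|\cdot\|_s$ be the norm of $L^s(\mu)$. Let $J_i$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $i$, and let $\Pi_D=\sum_{i\le D}J_i$. The Ornstein--Uhlenbeck semigroup is
\[
P_ta(x)=\int a\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\mu(y),\qquad P_t=\sum_ie^{-ti}J_i .
\]
We write $|\nabla^ia|^2$ for the sum of the squares of the $n^i$ partial derivatives of order $i$. We use the following classical facts.
\begin{enumerate}
\item[(F1)] For $2\le s\le1+e^{2t}$, $\|P_ta\|_s\le\|a\|_2$ \citep{Nelson}. By duality, $\|J_ia\|_2\le(s-1)^{i/2}\|a\|_{s/(s-1)}$ for all $s\ge2$.
\item[(F2)] The semigroup extends to a holomorphic family of contractions $P_z$ of complex $L^4(\mu)$ on the sector $|\arg z|<\pi/4$. This is the case $p=4$ of the interpolation theorem for symmetric Markov semigroups in \citet[Ch.~III, \S2]{Stein}.
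\item[(F3)] Let $B^t=\{y:\operatorname{dist}(y,B)\le t\}$. If $\pr(Y\in B)\le\pr(Y'\in B^t)+\delta$ for all closed $B\subset\real^r$, then $Y$ and $Y'$ can be coupled so that $\pr(|Y-Y'|>t)\le\delta$ \citep{Strassen}.
\item[(F4)] For independent uniform signs $\epsilon_i$, Euclidean vectors $v_i$ and an integer $p\ge1$, $\E|\sum_i\epsilon_iv_i|^{2p}\le(2p\sum_i|v_i|^2)^p$. This is Khintchine's inequality in each coordinate, followed by Minkowski's inequality.
\item[(F5)] A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma).
\end{enumerate}

\begin{lemma}[A smoothed function is nearly a square]\label{lem:square}
Let $\theta,\eta\in(0,1]$ and $j=\lceil\log(21/\eta)\rceil$. For every Borel function $a:\real^n\to[0,1]$ there is a real polynomial $g$ of degree at most $5\cdot10^8j^7\theta^{-2}$ such that $\|P_\theta a-g^2\|_2\le\eta$.
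\end{lemma}

\begin{proof}
Put $a_0=a+e^{-j}$, $u=P_\theta a_0$ and $g_0=\sqrt u$. Then $u$ is smooth and $e^{-j}\le u\le2$.

\emph{Step 1: derivatives of $u$.} Fix $x$ and let $a_x(y)=a_0(e^{-\theta}x+\sqrt{1-e^{-2\theta}}\,y)$. Differentiating the Gaussian kernel gives
\[
|\nabla^iu(x)|^2=(e^{2\theta}-1)^{-i}\,i!\,\|J_ia_x\|_2^2 .
\]
Since $0\le a_x\le2$ and $\int a_x\,d\mu=u(x)$, we have
\[
\|a_x\|_{j/(j-1)}\le u(x)\,(2/u(x))^{1/j}\le4u(x).
\]
By (F1) with $s=j$,
\begin{equation}\label{eq:du}
|\nabla^iu(x)|/i!\le u(x)\,\alpha^i\qquad(i\ge1),\qquad\text{where }\alpha=4\sqrt{j/\theta}.
\end{equation}

\emph{Step 2: derivatives of $g_0$.} As a formal power series in $v$, the Taylor series of $g_0$ at $x$ is
\[
\sqrt{u(x)}\,\sum_{s\ge0}\binom{1/2}{s}\Big(\sum_{i\ge1}\frac{\langle\nabla^iu(x),v^{\otimes i}\rangle}{i!\,u(x)}\Big)^s .
\]
Give a series $\sum_i\langle T_i,v^{\otimes i}\rangle$ with symmetric tensors $T_i$ the norm $\sum_i|T_i|(2\alpha)^{-i}$. This norm is submultiplicative, because symmetrization does not increase the Euclidean norm of a tensor. By \eqref{eq:du}, the inner series has norm at most $1$. Also $\sum_s|\binom{1/2}{s}|=2$. The Taylor series therefore has norm at most $2\sqrt2$, and
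\begin{equation}\label{eq:dg}
|\nabla^ig_0(x)|\le3(2\alpha i)^i\qquad(i\ge1).
\end{equation}

\emph{Step 3: $g_0$ is close to a smoothed bounded function.} We have
\[
\int|\nabla^{2j}g_0|^2d\mu=\sum_ss(s-1)\cdots(s-2j+1)\|J_sg_0\|_2^2 .
\]
Separating $s<4j$ from $s\ge4j$ and using \eqref{eq:dg}, we get
\[
\sum_ss^{2j}\|J_sg_0\|_2^2\le2(4j)^{2j}+9\cdot4^j(4\alpha j)^{4j}\le16\,(32\alpha^2j^2)^{2j}.
\]
Let $t=(64e^2\alpha^2j^2)^{-1}=\theta/(1024e^2j^3)$ and $g_*=(\mathrm{Id}-P_t)^jg_0$. Since $1-e^{-ts}\le ts$, we have $\|g_*\|_2\le4(32t\alpha^2j^2)^j$. Also $\|g_*\|_\infty\le2^j\sqrt2$. Hence
\[
\|g_*\|_4^2\le\|g_*\|_2\|g_*\|_\infty\le6e^{-2j}.
\]
Now $g_0-g_*=P_tg_1$, where $g_1=\sum_{i=0}^{j-1}(\mathrm{Id}-P_t)^ig_0$. Thus
\begin{equation}\label{eq:g1}
\|g_0-P_tg_1\|_4\le3e^{-j},\qquad\|g_1\|_\infty\le2^{j+1}.
\end{equation}

\emph{Step 4: polynomial approximation in $L^4$.} Let $D_0=\lceil8j/t^2\rceil\le5\cdot10^8j^7\theta^{-2}$. Let $h\in L^{4/3}(\mu)$ have norm one and annihilate the polynomials of degree at most $D_0$. By (F2), the function $\varphi(z)=\int h\,P_zg_1\,d\mu$ is holomorphic on $|\arg z|<\pi/4$, and $|\varphi|\le2^{j+1}$ there. When $\operatorname{Re}z=2$, (F1) with $t=1$ and $s=4$ gives
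\[
|\varphi(z)|\le\|P_1P_{z-1}(\mathrm{Id}-\Pi_{D_0})g_1\|_4\le\|P_{z-1}(\mathrm{Id}-\Pi_{D_0})g_1\|_2\le2^{j+1}e^{-D_0}.
\]
Consider $\varphi(z)e^{D_0z^2/4}$ on the triangle $|\arg z|<\pi/4$, $\operatorname{Re}z<2$. The exponential has modulus $1$ on the two slanted sides, and at most $e^{D_0}$ on the vertical side. By the maximum principle,
\[
|\varphi(t)|\le2^{j+1}e^{-D_0t^2/4}\le2e^{-j}.
\]
As $h$ was arbitrary, the Hahn--Banach theorem gives a real polynomial $g$ of degree at most $D_0$ with $\|P_tg_1-g\|_4\le2e^{-j}$. By \eqref{eq:g1}, $\|g_0-g\|_4\le5e^{-j}\le1$, and so $\|g_0+g\|_4\le4$. Finally,
\[
\|P_\theta a-g^2\|_2\le e^{-j}+\|g_0-g\|_4\|g_0+g\|_4\le21e^{-j}\le\eta.\qedhere
\]
\end{proof}

For the next two lemmas fix $\theta,\eta\in(0,1]$, and put
\begin{equation}\label{eq:D}
D=\big\lceil10^9\lceil\log(21/\eta)\rceil^7\theta^{-2}\big\rceil .
\end{equation}
Let $\nu$ be a $2D$-wise independent law on $\real^n$ with standard normal marginals. For bounded Borel functions $a,b$, defined everywhere, let
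\[
\beta(a,b)=\int(\Pi_DP_\theta a)\,b\,d\nu .
\]
This makes sense even when $\nu$ is singular, because $\Pi_DP_\theta a$ is a polynomial. For a kernel $c(x,x')=\sum_ja_j(x)b_j(x')$ of finite rank put $\pE c=\sum_j\beta(a_j,b_j)$. By bilinearity, this does not depend on the representation of $c$. The functional $\pE$ is our signed coupling.

\begin{lemma}[Properties of the signed coupling]\label{lem:beta}
Let $a,b$ be bounded Borel functions.
\begin{enumerate}
\item[(i)] $|\beta(a,b)|\le\sup|a|\,\sup|b|$.
\item[(ii)] $\beta(a,1)=\int a\,d\mu$ and $\beta(1,b)=\int b\,d\nu$.
\item[(iii)] If $a$ and $b$ take values in $[0,1]$, then $\beta(a,b)\ge-\eta$.
\item[(iv)] If $|a|,|b|\le1$, and $a,b$ together depend on at most $2D$ coordinates, then $|\beta(a,b)-\int(P_\theta a)b\,d\mu|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $\mu$ and $\nu$ agree on polynomials of degree at most $2D$. So a polynomial of degree at most $D$ has the same mean and the same $L^2$ norm under both. This gives (i) and (ii).

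For (iii), take $g$ from Lemma~\ref{lem:square}. Since $\deg g^2\le D$ and $g^2b\ge0$,
\[
\beta(a,b)\ge\int\Pi_D(P_\theta a-g^2)\,b\,d\nu\ge-\|\Pi_D(P_\theta a-g^2)\|_2\ge-\eta .
\]

In (iv), $\Pi_DP_\theta a$ depends only on the coordinates on which $a$ depends, so $\nu$ may be replaced by $\mu$ in $\beta(a,b)$. It remains to note that $\|(\mathrm{Id}-\Pi_D)P_\theta a\|_2\le e^{-\theta D}\le\eta$.
\end{proof}

\begin{lemma}[Positivity on few statistics]\label{lem:local}
Let $u:\real^n\to[-1,1]^s$ be Borel, and let
\[
c(x,x')=\sum_{j=1}^JM_j(u(x))\,b_j(x'),
\]
where the $M_j$ are monomials of degree at most $p$ with coefficient one, and the $b_j$ are Borel with $|b_j|\le1$. If $c\ge0$, then for every $\tau\in(0,1]$,
\[
\pE c\ge-J\big(p\tau+(3/\tau)^s\eta\big).
\]
\end{lemma}

\begin{proof}
Partition $[-1,1]^s$ into at most $(3/\tau)^s$ boxes with sides at most $\tau$. Let $E_i$ be their nonempty preimages under $u$. Choose $x_i\in E_i$, and put
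\[
c^\circ(x,x')=\sum_i\one_{E_i}(x)\,c(x_i,x').
\]
Each $M_j\circ u$ varies by at most $p\tau$ on each $E_i$. Hence $|\pE c-\pE c^\circ|\le Jp\tau$ by Lemma~\ref{lem:beta}(i). Since $0\le c(x_i,\cdot)\le J$, Lemma~\ref{lem:beta}(iii) gives $\pE c^\circ\ge-J(3/\tau)^s\eta$.
\end{proof}

\begin{lemma}[Effect of the noise on the input]\label{lem:noise}
Let $\psi=(\psi_1,\dots,\psi_n)$ act coordinatewise, where $\psi_i$ is a nondecreasing map from $\real$ to an interval of length $\ell_i$. Suppose that the numbers $w_i=\ell_i|Ae_i|$ satisfy $\sum_iw_i^2\le1$ and $w_i\le\zeta$. Let $(G_i,G_i^*)$ be independent bivariate normal pairs with standard marginals and correlation $e^{-\theta}$. Then for every integer $p\ge1$,
\[
\E|A(\psi(G)-\psi(G^*))|^{2p}\le\big(2p(\sqrt\theta+p\zeta^2)\big)^p .
\]
\end{lemma}

\begin{proof}
The variables $Z_i=(\psi_i(G_i)-\psi_i(G_i^*))/\ell_i$ are independent and symmetric, and $|Z_i|\le1$. Write $G_i=U+U'$ and $G_i^*=U-U'$, where $U,U'$ are independent and centered normal, $\operatorname{Var}U\ge\frac12$ and $\operatorname{Var}U'\le\theta/2$. A fixed point $c$ lies between $G_i$ and $G_i^*$ with probability
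\[
\pr(|U-c|\le|U'|)\le2\,\E|U'|/\sqrt\pi\le\sqrt\theta .
\]
The superlevel sets of $\psi_i$ are half-lines, so integration over the levels gives $\E Z_i^2\le\E|Z_i|\le\sqrt\theta$.

By symmetry and (F4), the moment in the statement is at most $(2p)^p\,\E(\sum_iY_i)^p$, where $Y_i=w_i^2Z_i^2$. These variables satisfy $0\le Y_i\le\zeta^2$ and $\sum_i\E Y_i\le\sqrt\theta$. For fixed $i_1,\dots,i_s$ with $s<p$, separating new indices from repeated ones gives
\[
\sum_i\E[Y_{i_1}\cdots Y_{i_s}Y_i]\le(\sqrt\theta+p\zeta^2)\,\E[Y_{i_1}\cdots Y_{i_s}].
\]
By induction, $\E(\sum_iY_i)^p\le(\sqrt\theta+p\zeta^2)^p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kwise}}\label{app:kwise}

If $R=0$ then $f$ is constant. Otherwise we rescale $f$ so that $R=1$. By (F3), it suffices to prove that for each closed set $B\subset\real^r$,
\begin{equation}\label{eq:goal}
\pr(f(X)\in B)-\pr(f(V)\in B^\eps)\le\delta .
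\end{equation}

\emph{Parameters.} Set
\begin{gather*}
p=\lceil\log_2(1/\delta)\rceil+1,\qquad \zeta=\frac{\eps}{4p},\qquad\theta=\frac{\eps^4}{256p^2},\\
\Gamma=\Big(\frac{4nSd}{\eps^2}\Big)^p,\qquad\tau=\frac{\delta}{4p\Gamma},\qquad\eta=\frac{\delta}{6\Gamma}\Big(\frac\tau3\Big)^{pd},
\end{gather*}
and define $D$ by \eqref{eq:D}. Then $2\le p\le D$. Moreover $p=O(\lambda)$, $\log(1/\tau)=O(\lambda^2)$ and $\log(1/\eta)=O(d\lambda^3)$. It follows that $D=O(d^7\eps^{-8}\lambda^{25})$. We choose $C_0$ so that $k(\eps,\delta)\ge2D+\zeta^{-2}$.

\emph{Step 1: removing the influential coordinates.} Let $w_i=\ell_i|Ae_i|$, so that $\sum_iw_i^2=1$. The set $H=\{i:w_i>\zeta\}$ has at most $\zeta^{-2}$ elements, and $V_H$ has the same law as $X_H$. Conditionally on almost every value of $V_H$, the other coordinates of $V$ are $2D$-wise independent with unchanged marginals. Fixing $x_H=x'_H$ in \eqref{eq:cert} gives a certificate for the restriction of $f$, in which the columns of $A$ indexed by $H$ are deleted. It suffices to prove \eqref{eq:goal} for each such restriction and then to integrate. If no coordinate remains, there is nothing to prove.

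We may therefore assume that $V$ is $2D$-wise independent, that $\sum_iw_i^2\le1$, and that all $w_i\le\zeta$. From now on $n$ is used only as an upper bound for the number of coordinates.

\emph{Step 2: passing to Gaussian variables.} Write $X=\psi(G)$, where $G\sim\mu$ and $\psi_i$ is the quantile function of $X_i$ composed with the normal cdf. Given $V$, draw $G_i'$ from the conditional law of $G_i$ given $\psi_i(G_i)=V_i$, independently over $i$. Then $\psi(G')=V$ almost surely, and the law $\nu$ of $G'$ is $2D$-wise independent with standard normal marginals. We use $\beta$ and $\pE$ for this $\nu$. Functions and kernels on $K$ are composed with $\psi$ without a change of notation.

\emph{Step 3: expanding the certificate.} Put
\[
Q(x,x')=|A(x-x')|^2,\qquad c_0(x,x')=|f(x)-f(x')|^2,\qquad a=\one\{f\in B\},\qquad b=\one\{f\notin B^\eps\}.
\]
Then $Q=\sum_{s=0}^Sc_s$, and $Q\le(\sum_iw_i)^2\le n$. The kernel $c_0$ has rank at most $r+2\le d$. So every $c_s/n$ has values in $[0,1]$ and rank at most $d$. Apply (F5) to the span of the functions $c_s(x,\cdot)$, with the supremum norm. This gives
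\begin{equation}\label{eq:factor}
c_s(x,x')/n=\sum_{j=1}^du_{s,j}(x)\,b_{s,j}(x'),\qquad|u_{s,j}|\le1,\quad|b_{s,j}|\le1 .
\end{equation}
The new factors are linear combinations of the original ones, so they are Borel.

Expanding the power, we obtain
\[
Q^p-\eps^{2p}a(x)b(x')=\big(c_0^p-\eps^{2p}a(x)b(x')\big)+\sum_{(s_1,\dots,s_p)\ne(0,\dots,0)}c_{s_1}\cdots c_{s_p}.
\]
The right side consists of $(S+1)^p$ nonnegative kernels. The first is nonnegative because $a(x)b(x')=1$ implies $|f(x)-f(x')|>\eps$. By \eqref{eq:factor}, each kernel divided by $n^p$ has the form required in Lemma~\ref{lem:local}, with at most $2d^p$ terms and at most $pd$ statistics. For the first kernel, the statistics are $u_{0,1},\dots,u_{0,d}$ and $a$. Since $2(n(S+1)d)^p\le\eps^{2p}\Gamma$, we conclude that
\begin{equation}\label{eq:markov}
\beta(a,b)\le\eps^{-2p}\,\pE Q^p+\Gamma\big(p\tau+(3/\tau)^{pd}\eta\big).
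\end{equation}

\emph{Step 4: the moment of $Q$.} Let $y_i,y_i'\in[0,1]$ be the coordinates $x_i,x_i'$ rescaled to the unit interval. Then $Q=|\sum_i(y_i-y_i')\ell_iAe_i|^2$. So $Q^p$ is a linear combination of monomials of degree $2p$ in $(y,y')$. The absolute values of its coefficients sum to at most $(2\sum_iw_i)^{2p}\le(4n)^p$. We apply Lemma~\ref{lem:beta}(iv) to each monomial, and then Lemma~\ref{lem:noise}:
\begin{equation}\label{eq:Q}
\pE Q^p\le\E|A(\psi(G)-\psi(G^*))|^{2p}+(4n)^p\eta\le(\eps^2/4)^p+\eps^{2p}\Gamma\eta .
\end{equation}

\emph{Step 5: conclusion.} By Lemma~\ref{lem:beta}(ii) and (iii), the left side of \eqref{eq:goal} equals
\[
\beta(a,1)-\beta(1,1-b)=\beta(a,b)-\beta(1-a,1-b)\le\beta(a,b)+\eta .
\]
By \eqref{eq:markov} and \eqref{eq:Q}, this is at most
\[
4^{-p}+\Gamma p\tau+3\Gamma(3/\tau)^{pd}\eta\le\frac\delta4+\frac\delta4+\frac\delta2=\delta .
\]
This proves \eqref{eq:goal}, and hence the theorem. \qed

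\section{Certificates for Specific Functions}\label{app:cert}

We prove Proposition~\ref{prop:cert}. Write $\Delta u=u(x)-u(x')$. A quadratic form in $s$ differences $\Delta u_1,\dots,\Delta u_s$ has rank at most $s+2$, since for a symmetric matrix $T$,
\[
\Delta u^TT\Delta u=u(x)^TTu(x)+u(x')^TTu(x')-2u(x)^TTu(x').
\]

\subsection{Lipschitz functions of one or two variables}
If $h=\sigma(z)$ with $\sigma$ real and $1$-Lipschitz, then $|\Delta z|^2-(\Delta h)^2$ is a nonnegative kernel of rank at most $5$.

\subsection{Maximum}
A maximum of $s$ values is computed by $s-1$ maxima of two values, each of which is $1$-Lipschitz. Their kernels telescope to $|\Delta z|^2-(\Delta\max_iz_i)^2$.

\subsection{Softmax}
Let $h=\operatorname{softmax}(z)\in\real^s$. The difference $z_i-\log h_i$ does not depend on $i$, and $\sum_i\Delta h_i=0$. Therefore
\[
|\Delta z|^2-|\Delta h|^2=\sum_i(\Delta z_i-\Delta h_i)^2+2\sum_i\Delta h_i\,\Delta(\log h_i-h_i).
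\]
These $2s$ kernels have rank at most $4$. They are nonnegative because $\log t-t$ increases on $(0,1]$.

\subsection{Feedforward networks}
Let $\Lambda_l=\prod_{j>l}\|W_j\|$. Then
\[
\Lambda_1^2|\Delta z_1|^2-|\Delta h_L|^2=\sum_{l=1}^L\Lambda_l^2\big(|\Delta z_l|^2-|\Delta h_l|^2\big)+\sum_{l=1}^{L-1}\Lambda_{l+1}^2\big(\|W_{l+1}\|^2|\Delta h_l|^2-|W_{l+1}\Delta h_l|^2\big).
\]
By the preceding three cases, the first sum splits into at most $2m$ nonnegative kernels of rank at most $5$. Each term of the second sum is a positive semidefinite form in $\Delta h_l$. That sum therefore splits into at most $m$ squares $(\Delta u)^2$, each of rank at most $3$. This proves (a).

\subsection{Networks with arbitrary connections}
Substitute $u=x-x'$ and $v=\Delta h$ in \eqref{eq:sdp}, so that $w=\Delta z$. The quadratic form is positive semidefinite, so it is a sum of at most $n+m$ squares of linear forms. Each square is a kernel of rank at most $3$. The $m$ kernels
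\[
\gamma_i(\Delta h_i-s_i^-\Delta z_i)(s_i^+\Delta z_i-\Delta h_i)
\]
have rank at most $4$, and they are nonnegative by the assumption on the difference quotients. The two families add up to $|A(x-x')|^2-|\Delta f|^2$. This proves (b). \qed

\end{document}
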